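# MEAN VALUE ITERATIVE METHOD FOR COMMON FIXED POINT AND SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES: EXACT CONDITIONS FOR WEAK AND STRONG CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondo and Takahashi proved weak convergence of a Mann type method for consistent common fixed point and split common fixed point problems with demiclosed quasi-nonexpansive and demimetric mappings. Keeping their hypotheses, we apply each step to a prescribed convex combination of all earlier iterates. We characterize the nonnegative averaging matrices for which, for all such problems and parameters, the iterates converge weakly to a solution. We do the same for weak convergence of the means and for strong convergence, and we identify the limits. Their theorem is the case without averaging. For moving averages with fixed weights, padded with the initial point, strong convergence holds for all problems exactly when the mean lag is infinite. The limit is then the solution nearest to the initial point. The necessity proofs use discontinuous mappings and variable step sizes, both of which the original theorem allows.

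*Key words and phrases.* Mean value iteration, common fixed point, split common fixed point problem, demimetric mapping, Markov chain.

## 1. Introduction

All Hilbert spaces in this paper are real, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_\Omega$ for the metric projection onto $\Omega$, and $\mathbb N_0=\mathbb N\cup\{0\}$. Let $S$ be a mapping whose fixed point set $F(S)$ is nonempty. It is *quasi-nonexpansive* if $\|Sx-q\|\le\|x-q\|$ for all $x$ in its domain and all $q\in F(S)$. For $\eta<1$, it is *$\eta$-demimetric* [19] if, for the same $x$ and $q$,
$$\frac{1-\eta}{2}\|x-Sx\|^2\le\langle x-q,\ x-Sx\rangle .$$
It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

The split feasibility problem [5] and the split common fixed point problem [6] are special cases of the following problem:
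$$\text{Find }\ \overline x\in\Omega\equiv F(S_1)\cap F(S_2)\cap F(U)\cap A^{-1}F(T).\tag{1.1}$$
By *admissible data* we mean a choice of the following objects.

- **(D1)** Hilbert spaces $H_1,H_2$, a nonzero bounded linear operator $A:H_1\to H_2$, a nonempty closed convex set $C\subset H_1$, and a point $x_0\in C$.
- **(D2)** Demiclosed quasi-nonexpansive mappings $S_1,S_2:C\to C$ and $U:H_1\to C$, and a demiclosed $\eta$-demimetric mapping $T:H_2\to H_2$, such that $\Omega\ne\emptyset$.
- **(D3)** Weights $a_n,b_n,c_n,d_n\ge a>0$ with sum $1$, and step sizes with $0<\underline\lambda\le\lambda_n\le\overline\lambda<(1-\eta)/\|A\|^2$.

Such data define mappings $W_n:C\to C$ by
$$W_n=a_nI+b_nS_1+c_nS_2+d_nU\big(I-\lambda_nA^*(I-T)A\big).$$
In this notation, the main theorem of Kondo and Takahashi reads as follows.

**Theorem 1.1** ([16, Theorem 3.1])**.** *For all admissible data, the sequence $x_n=W_nx_{n-1}$ converges weakly to a point $\overline x\in\Omega$, and $P_\Omega x_n\to\overline x$.*

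In Mann's original method [17], the mapping is applied to a mean of the whole orbit. Call $M=(\mu_{n,k})_{0\le k<n}$ a *mean matrix* if $\mu_{n,k}\ge0$ and $\sum_{k<n}\mu_{n,k}=1$ for every $n\in\mathbb N$. The corresponding method for (1.1) is
$$v_n=\sum_{k=0}^{n-1}\mu_{n,k}x_k,\qquad x_n=W_nv_n\qquad(n\in\mathbb N).\tag{1.2}$$

The closest earlier work is that of Combettes and Pennanen [10]. They proved weak convergence of such methods for *concentrating* matrices, whose definition is recalled in Section 4.3. Combettes and Glaudin [8] allowed negative entries under a condition of the same kind.

Two other families have been treated by separate arguments. Weighted arithmetic means lead to relaxed iterations, for which a divergent series condition is classical in the nonexpansive case [18]. The means $v_n=\alpha_nx_0+(1-\alpha_n)x_{n-1}$ lead to Halpern's method [13], which converges strongly when $\alpha_n\to0$ and $\sum\alpha_n=\infty$; see [1, 20] for quasi-nonexpansive and demimetric mappings. In contrast, taking Cesàro means of an orbit after it has been computed need not give strong convergence, even for firmly nonexpansive mappings [3].

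This paper decides, for every mean matrix, whether (1.2) solves (1.1) for all admissible data. Define
$$G(n,m)=0\ \ (n<m),\qquad G(m,m)=1,\qquad G(n,m)=\sum_{k<n}\mu_{n,k}G(k,m)\ \ (n>m),$$
and consider two conditions:

- **(M1)** $\lim_n\mu_{n,k}=0$ for every $k$.
- **(M2)** The limit $\pi_m=\lim_nG(n,m)$ exists for every $m$.

Under (M2), put
$$\nu_k=\pi_k-\sum_{n>k}\pi_n\mu_{n,k}\qquad(k\in\mathbb N_0).\tag{1.3}$$
It turns out that $\nu=(\nu_k)$ is either zero or a probability vector. We prove the following.

1. The iterates $x_n$ converge weakly to a solution for all admissible data if and only if (M1) and (M2) hold and either $\nu\ne0$ or $\liminf_m\pi_m>0$.
2. They converge strongly to a solution for all admissible data if and only if (M1) and (M2) hold and $\nu\neq0$. The limit is then $P_\Omega(\sum_k\nu_kx_k)$.
3. Weak convergence of the means $v_n$ for all admissible data has an exact criterion, which is strictly weaker than the one in item 1.

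Among matrices satisfying (M1), the concentrating ones are exactly those with (M2) and $\liminf_m\pi_m>0$ (Proposition 4.1). Weak convergence in that case is therefore essentially due to [10]. The contributions here are the strong convergence theorem for general $\nu\ne0$, the convergence theorem for general nonconcentrating matrices with $\nu=0$, and the proof that no other matrices work. We do not treat negative entries. Nor do we claim necessity within smaller classes, such as nonexpansive mappings or finite-dimensional spaces.

Several tools have earlier sources. We read $M$ as a Markov chain running backward in time. This is related to absolute probability sequences [4] and to chains entering from a boundary [15]; random walks were used for Mann's iteration in [11]. Inequality (3.2) extends the usual estimate for Halpern's method. The treatment of $P_\Omega x_n$ adapts an argument of Takahashi and Toyoda [21]. Slowly turning unit vectors, used in Lemma 3.2, are a known device for preventing norm convergence [3, 14]. Continuous-time analogues of moving averages were studied as nonlinear Volterra equations in [2, 7].

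## 2. Preliminaries

For admissible data, $\Omega$ is closed and convex [16, proof of Theorem 3.1]. The first lemma isolates the one-step estimates of that proof.

**Lemma 2.1.** *For admissible data, there are functions $R_n:C\to[0,\infty)$ with the following properties.*

(a) *$\|W_nv-q\|^2\le\|v-q\|^2-R_n(v)$ for $v\in C$ and $q\in\Omega$.*

(b) *$a\|W_nv-v\|^2\le R_n(v)$ for $v\in C$.*

(c) *If $h_j\in C$, $h_j\rightharpoonup h$, and $R_{n_j}(h_j)\to0$ for some indices $n_j$, then $h\in\Omega$.*

*Proof.* Put $r=(I-T)Av$, $y=v-\lambda_nA^*r$, and $\kappa=\underline\lambda(1-\eta-\overline\lambda\|A\|^2)>0$. For $q\in\Omega$,
$$\|Uy-q\|^2\le\|v-q\|^2-2\lambda_n\langle Av-Aq,r\rangle+\lambda_n^2\|A\|^2\|r\|^2\le\|v-q\|^2-\kappa\|r\|^2 .$$
Define
$$R_n(v)=a\big(b_n\|v-S_1v\|^2+c_n\|v-S_2v\|^2+d_n\|v-Uy\|^2+\kappa\|r\|^2\big).$$
Assertion (a) follows from the identity
$$\Big\|\sum_i t_iz_i\Big\|^2=\sum_i t_i\|z_i\|^2-\sum_{i<j}t_it_j\|z_i-z_j\|^2\qquad\Big(\sum_i t_i=1\Big).$$
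Assertion (b) follows from the convexity of $\|\cdot\|^2$.

For (c), let $r_j,y_j$ correspond to $h_j$ and $n_j$. The vectors $h_j-S_1h_j$, $h_j-S_2h_j$, $h_j-Uy_j$, and $r_j$ all tend to $0$. Hence $y_j-h_j\to0$ and $y_j-Uy_j\to0$. Since $y_j\rightharpoonup h$ and $Ah_j\rightharpoonup Ah$, demiclosedness gives $h\in\Omega$. □

Fix a mean matrix $M$. For a sequence $h$ of numbers or vectors, write $(Mh)_n=\sum_{k<n}\mu_{n,k}h_k$. For $B\subset\mathbb N_0$, write $\mu_n(B)=\sum_{k\in B,\,k<n}\mu_{n,k}$.

Consider the Markov chain on $\mathbb N_0$ that jumps from $k\ge1$ to $j<k$ with probability $\mu_{k,j}$ and stops at $0$. It serves only as a tool, since (1.2) is deterministic. Let $Z_n$ be the set of states visited when the chain starts at $n$. For a nonzero element $k$ of such a set, let $k^-$ be the next smaller element. Then
$$\mathbb P(k\in Z_n)=G(n,k),\qquad \mathbb P(k\in Z_n,\ k^-=j)=G(n,k)\mu_{k,j}.$$
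For $0\le N<n$, the chain crosses level $N$ by a single jump, from
$$K=\min\big(Z_n\cap(N,\infty)\big)\quad\text{to}\quad J=\max\big(Z_n\cap[0,N]\big).$$
We suppress the dependence of $K$ and $J$ on $n$ and $N$. Their joint law is
$$\mathbb P(K=k,\ J=j)=G(n,k)\mu_{k,j}\qquad(j\le N<k).\tag{2.1}$$
Taking expectations in $h_n-h_J=\sum_{k\in Z_n,\,k>N}(h_k-h_{k^-})$ gives
$$h_n=\mathbb Eh_J+\sum_{k>N}G(n,k)\big(h_k-(Mh)_k\big).\tag{2.2}$$
For $N=0$, the first term on the right is $h_0$.

**Lemma 2.2.** *Assume* (M2). *There is a random set $Z\subset\mathbb N_0$ such that, for every $L$, the law of $Z_n\cap[0,L]$ converges to that of $Z\cap[0,L]$. Put $J_N=\max(Z\cap[0,N])$.*

(a) *$\mathbb P(k\in Z)=\pi_k$ and $\mathbb P(\sup Z=k)=\nu_k$. Given $J_N=k$, the set $Z\cap[0,N]$ has the law of $Z_k$.*

(b) *Either $Z$ is almost surely finite and $\sum_k\nu_k=1$, or $Z$ is almost surely infinite and $\nu=0$.*

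(c) *Suppose $\nu=0$. If a bounded nonrandom sequence $\{h_k\}$ in a Hilbert space almost surely converges strongly as $k\to\infty$ in $Z$, then its limit is almost surely constant.*

*Proof.* For $m_1<\dots<m_r$,
$$\mathbb P(\{m_1,\dots,m_r\}\subset Z_n)=G(n,m_r)G(m_r,m_{r-1})\cdots G(m_2,m_1),$$
and this converges as $n\to\infty$. Inclusion–exclusion and Kolmogorov's extension theorem give $Z$.

(a) Passing to the limit, we get $\mathbb P(k\in Z)=\pi_k$ and $\mathbb P(n\in Z,\ n^-=k)=\pi_n\mu_{n,k}$. The event $\{k\in Z\}$ is the disjoint union of $\{\sup Z=k\}$ and the events $\{n\in Z,\ n^-=k\}$ for $n>k$. This gives the formula for $\nu_k$. The last assertion holds for $Z_n$, $n>N$, by the Markov property, and it passes to the limit.

(b) Let $\Phi(Z)$ be a real function of $Z\cap[0,L]$, and put $\widehat\Phi(k)=\mathbb E\Phi(Z_k)$. Then
$$\mathbb E[\Phi(Z)\mid J_N]=\widehat\Phi(J_N)\quad(N\ge L),\qquad \lim_k\widehat\Phi(k)=\mathbb E\Phi(Z).\tag{2.3}$$
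Consequently,
$$\big|\mathbb E[\Phi(Z)1_{\{J_N>L'\}}]-\mathbb E\Phi(Z)\,\mathbb P(J_N>L')\big|\le\sup_{k>L'}|\widehat\Phi(k)-\mathbb E\Phi(Z)|.$$
Let $N\to\infty$ and then $L'\to\infty$. We find that the event that $Z$ is infinite is independent of $Z\cap[0,L]$ for every $L$. It is thus independent of itself and has probability $0$ or $1$. Now use (a).

(c) Let $\xi$ be the limit. Almost surely, $J_N\to\infty$ and $h_{J_N}\to\xi$. By (2.3) and dominated convergence,
$$\mathbb E[\Phi(Z)\xi]=\lim_N\mathbb E[\widehat\Phi(J_N)h_{J_N}]=\mathbb E\Phi(Z)\,\mathbb E\xi .$$
Since $L$ and $\Phi$ are arbitrary, $\xi=\mathbb E\xi$ almost surely. □

Under (M2), call a nonrandom set $B\subset\mathbb N_0$ *thin* if $Z\cap B$ is almost surely finite. We have
$$\text{every thin set is finite}\iff\liminf_m\pi_m>0.\tag{2.4}$$
Indeed, an infinite set $B$ meets $Z$ infinitely often with probability at least $\liminf_m\pi_m$. Conversely, if this lower limit is $0$, some infinite $B$ satisfies $\sum_{m\in B}\pi_m<\infty$. That set is thin by the Borel–Cantelli lemma.

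**Lemma 2.3.** *Assume* (M2). *Let $h$ be a sequence in a Hilbert space with*
$$\sum_{k\ge1}\pi_k\sum_{j<k}\mu_{k,j}\|h_j-(Mh)_k\|^2<\infty .$$
*Then the series $\sum_{k\in Z,\,k\ge1}\big((Mh)_k-h_{k^-}\big)$, summed in increasing order of $k$, converges almost surely.*

*Proof.* Put $\zeta_k=(Mh)_k-h_{k^-}$ if $k\in Z$, and $\zeta_k=0$ otherwise. The hypothesis says that $\sum_k\mathbb E\|\zeta_k\|^2<\infty$.

Let $N<N'$. By Lemma 2.2(a), $Z\cap[0,N']$ is a trajectory of the chain started at $J_{N'}$. Reveal this trajectory from the top. On reaching level $k$, we know whether $k\in Z$, and in that case $k^-$ has conditional law $\mu_{k,\cdot}$. Thus $\zeta_{N'},\zeta_{N'-1},\dots,\zeta_{N+1}$ are martingale differences. Apply Doob's $L^2$ inequality and the triangle inequality, and let $N'\to\infty$. This gives
$$\mathbb E\sup_{N\le m<n}\Big\|\sum_{m<k\le n}\zeta_k\Big\|^2\le16\sum_{k>N}\mathbb E\|\zeta_k\|^2 .$$
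The supremum is nonincreasing in $N$, so it tends to $0$ almost surely. □

The next lemma decouples the two ends of the jump from $K$ to $J$. It is the key to strong convergence.

**Lemma 2.4.** *Let $e$ and $\varphi$ be bounded real sequences. Suppose that $e_k\to0$, that $(Me)_k=e_k$ for all large $k$, and that*
$$\sup_n\sum_{k\ge1}G(n,k)\,|\varphi_k-(M\varphi)_k|<\infty .$$
*Then $\sup_{n>N}|\mathbb E[e_J\varphi_K]|\to0$ as $N\to\infty$.*

*Proof.* Let $n>N$, with $N$ so large that $(Me)_k=e_k$ for $k>N$. For a bounded real sequence $h$, put
$$\mathcal V(h)=\sum_{k>N}G(n,k)|h_k-(Mh)_k|,\qquad \mathcal Q(h)=\sum_{k>N}G(n,k)\sum_{j<k}\mu_{k,j}(h_j-h_k)^2 .$$
The inner sum in $\mathcal Q(h)$ equals $(M(h^2))_k-h_k^2+2h_k(h_k-(Mh)_k)$. Hence (2.2), applied to $h^2$, yields
$$\mathcal Q(h)\le\|h\|_\infty^2+2\|h\|_\infty\mathcal V(h).\tag{2.5}$$
In particular, $\mathcal V(\varphi)$ and $\mathcal Q(\varphi)$ are bounded independently of $n$ and $N$.

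Let $\tilde e_k=e_k$ for $k>N$ and $\tilde e_k=0$ for $k\le N$, and put $\delta=\|\tilde e\|_\infty$. For $k>N$,
$$\tilde e_k-(M\tilde e)_k=\sum_{j\le N}\mu_{k,j}e_j.$$
By (2.1), it follows that $\mathcal V(\tilde e)\le\|e\|_\infty$ and
$$\mathbb E[e_J\varphi_K]=\sum_{k>N}G(n,k)\,\varphi_k\big(\tilde e_k-(M\tilde e)_k\big).$$
Direct expansion shows that
$$\begin{aligned}\varphi_k\big(\tilde e_k-(M\tilde e)_k\big)={}&\big[\tilde e_k\varphi_k-(M(\tilde e\varphi))_k\big]-\tilde e_k\big(\varphi_k-(M\varphi)_k\big)\\&+\sum_{j<k}\mu_{k,j}(\tilde e_j-\tilde e_k)(\varphi_j-\varphi_k).\end{aligned}$$
Multiply by $G(n,k)$ and sum over $k>N$. By (2.2), the first bracket contributes $\tilde e_n\varphi_n$. The Cauchy–Schwarz inequality and (2.5) now give
$$|\mathbb E[e_J\varphi_K]|\le\delta\|\varphi\|_\infty+\delta\,\mathcal V(\varphi)+\big(\delta^2+2\delta\|e\|_\infty\big)^{1/2}\mathcal Q(\varphi)^{1/2}.$$
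Since $\delta\to0$ as $N\to\infty$, the lemma follows. □

## 3. Main theorems

We first prove the convergence theorem and then show that its conditions are necessary.

**Theorem 3.1.** *Let admissible data be given, and let $M$ be a mean matrix satisfying* (M1) *and* (M2). *Define $\{x_n\}$ and $\{v_n\}$ by* (1.2) *and $\nu$ by* (1.3).

(A) *If $\nu\ne0$, then $\{x_n\}$ and $\{v_n\}$ converge strongly to*
$$\overline x=P_\Omega\Big(\sum_{k\ge0}\nu_kx_k\Big).$$

(B) *If $\nu=0$, there is a nonrandom point $\overline x\in\Omega$ such that, almost surely, $x_k\rightharpoonup\overline x$ and $P_\Omega x_k\to\overline x$ as $k\to\infty$ in $Z$. Moreover:*

- (B1) *If $\liminf_m\pi_m>0$, then $x_n\rightharpoonup\overline x$ and $P_\Omega x_n\to\overline x$.*
- (B2) *If $\mu_n(B)\to0$ for every thin set $B$, then $v_n\rightharpoonup\overline x$ and $P_\Omega v_n\to\overline x$.*

When $\mu_{n,n-1}=1$ for all $n$, we have $\pi_m=1$ and $\nu=0$, and (B1) is Theorem 1.1.

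*Proof.* For $q\in\Omega$, put
$$\rho=\|x_0-q\|,\qquad u_k=\|x_k-q\|^2,\qquad R_k=R_k(v_k),\qquad V_k=\sum_{j<k}\mu_{k,j}\|x_j-v_k\|^2 .$$
By Lemma 2.1(a) and induction, $\|x_k-q\|\le\|v_k-q\|\le\rho$ and $R_k\le\rho^2$. Furthermore,
$$(Mu)_k=\|v_k-q\|^2+V_k\ge u_k+R_k+V_k.$$
Thus (2.2) with $N=0$ gives
$$\sum_{k\ge1}G(n,k)(R_k+V_k)\le\sum_{k\ge1}G(n,k)\,|u_k-(Mu)_k|=u_0-u_n\le\rho^2 .\tag{3.1}$$

**Proof of (A).** By Lemma 2.2, $Z$ is almost surely finite and $\max Z$ has law $\nu$. Put $w=\sum_k\nu_kx_k$ and take $q=P_\Omega w$. Call a quantity $X_{n,N}$ *negligible* if $\lim_{N}\limsup_{n}|X_{n,N}|=0$.

*Step 1.* We show that, for $n>N$,
$$u_n\le2\,\mathbb E\langle x_J-q,\ v_K-q\rangle .\tag{3.2}$$
For $k>N$, split $v_k-q=\sum_j\mu_{k,j}(x_j-q)$ into the part $s$ with $j>N$ and the part $y$ with $j\le N$. The inequality $\|s+y\|^2\le\|s\|^2+2\langle y,s+y\rangle$ and convexity give
$$u_k\le\|v_k-q\|^2\le\sum_{N<j<k}\mu_{k,j}u_j+2\sum_{j\le N}\mu_{k,j}\langle x_j-q,\ v_k-q\rangle .$$
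Apply (2.2) to $h_k=u_k1_{\{k>N\}}$ and use (2.1). This proves (3.2).

*Step 2.* We show that $\mathbb ER_K$ is negligible. For $N'>N$, (2.1) and (3.1) yield
$$\mathbb ER_K\le\rho^2\,\mathbb P\big(Z_n\cap(N,N']\ne\emptyset\big)+\rho^2\sup_{k>N'}\sum_{j\le N}\mu_{k,j}.$$
Let $n\to\infty$ and then $N'\to\infty$. By (M1),
$$\limsup_n\mathbb ER_K\le\rho^2\,\mathbb P(\max Z>N),$$
which tends to $0$ as $N\to\infty$. By Lemma 2.1(b), $\mathbb E\|x_K-v_K\|$ is also negligible.

*Step 3.* Let $z\in H_1$ satisfy $\langle z,p-q\rangle\le0$ for all $p\in\Omega$. We show that $\mathbb E\max\{\langle z,v_K-q\rangle,0\}$ is negligible.

For each $\varepsilon>0$, there is $\delta>0$ such that $R_k<\delta$ implies $\langle z,v_k-q\rangle\le\varepsilon$. Otherwise, the boundedness of $\{v_k\}$ and Lemma 2.1(c) would give $p\in\Omega$ with $\langle z,p-q\rangle\ge\varepsilon$. Therefore
$$\max\{\langle z,v_k-q\rangle,0\}\le\varepsilon+\rho\|z\|R_k/\delta\qquad\text{for all }k,$$
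and the claim follows from Step 2.

*Step 4.* Let $e$ be a real sequence with $e_k\to0$ and $(Me)_k=e_k$ for large $k$. We show that
$$\mathbb E\big[e_J\langle z,\ v_K-q\rangle\big]\ \text{ is negligible for every }z\in H_1.\tag{3.3}$$
This expression is linear in $z$ and bounded by $\rho\|e\|_\infty\|z\|$. Hence the vectors $z$ for which it is negligible form a closed subspace. By Step 3 applied to $\pm z$, the subspace contains $(\Omega-q)^\perp$.

It remains to consider $z=p-q$ with $p\in\Omega$. Put
$$\varphi_k=\langle z,x_k-q\rangle=\tfrac12\big(\|x_k-q\|^2-\|x_k-p\|^2+\|z\|^2\big).$$
By (3.1), used for both $q$ and $p$, the sequence $\varphi$ satisfies the hypothesis of Lemma 2.4. So $\mathbb E[e_J\varphi_K]$ is negligible. By Step 2, we may replace $x_K$ by $v_K$. This proves (3.3).

*Step 5.* Fix $L$. For $0\le j\le L$, put
$$e^j_k=\mathbb P\big(\max(Z_k\cap[0,L])=j\big)-\mathbb P(J_L=j).$$
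Then $e^j_k\to0$ as $k\to\infty$, and $(Me^j)_k=e^j_k$ for $k>L$. Let $w_L=\mathbb Ex_{J_L}$. The vector
$$(w_L-q)+\sum_{j\le L}e^j_k(x_j-q)$$
is a convex combination of $x_0-q,\dots,x_L-q$, and it equals $x_k-q$ when $k\le L$. It therefore differs from $x_k-q$ by at most $2\rho1_{\{k>L\}}$ in norm. We also have $\|w_L-w\|\le2\rho\,\mathbb P(\max Z>L)$. Substituting in (3.2), we obtain
$$\begin{aligned}u_n\le{}&2\,\mathbb E\langle w-q,\ v_K-q\rangle+2\sum_{j\le L}\mathbb E\big[e^j_J\langle x_j-q,\ v_K-q\rangle\big]\\&+4\rho^2\,\mathbb P(J>L)+4\rho^2\,\mathbb P(\max Z>L).\end{aligned}$$

Since $q=P_\Omega w$, Step 3 bounds the first term above by a negligible quantity. The sum is negligible by Step 4. Finally,
$$\lim_n\mathbb P(J>L)=\mathbb P(J_N>L)\le\mathbb P(\max Z>L).$$
Letting $n\to\infty$ and then $N\to\infty$ gives
$$\limsup_nu_n\le8\rho^2\,\mathbb P(\max Z>L).$$
Since $L$ is arbitrary, $x_n\to q$. By (M1), $v_n\to q$ as well.

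**Proof of (B).** Now $Z$ is almost surely infinite. Fix any $q\in\Omega$. By (3.1) and Fatou's lemma,
$$\sum_k\pi_k(R_k+V_k)\le\rho^2.$$
In particular, $\sum_{k\in Z,\,k\ge1}R_k<\infty$ almost surely.

The mean minimizes the mean square deviation, and $\big|u_j-\|v_k-q\|^2\big|\le2\rho\|x_j-v_k\|$. Hence
$$\sum_{j<k}\mu_{k,j}\big(u_j-(Mu)_k\big)^2\le4\rho^2V_k.$$
By Lemma 2.3, both series
$$\sum_{k\in Z,\,k\ge1}(v_k-x_{k^-}),\qquad\sum_{k\in Z,\,k\ge1}\big((Mu)_k-u_{k^-}\big)\tag{3.4}$$
converge almost surely. Fix a realization of $Z$ with all these properties.

For $p\in\Omega$ and nonzero $k\in Z$, we have
$$\begin{aligned}\|x_k-p\|^2-\|x_{k^-}-p\|^2&\le\|v_k-p\|^2-\|x_{k^-}-p\|^2\\&\le(Mu)_k-u_{k^-}-2\langle v_k-x_{k^-},\ p-q\rangle .\end{aligned}$$
Sum these inequalities and use (3.4). There are numbers $\varepsilon_m\to0$ such that
$$\|x_n-p\|^2\le\|x_m-p\|^2+\varepsilon_m$$
for all $m<n$ in $Z$ and all $p\in\Omega$ with $\|p-q\|\le\rho$.

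Put $\hat x_k=P_\Omega x_k$ and $\delta_k=\|x_k-\hat x_k\|^2$. Since $\|\hat x_m-q\|\le\rho$, we get
$$\delta_n+\|\hat x_n-\hat x_m\|^2\le\|x_n-\hat x_m\|^2\le\delta_m+\varepsilon_m\qquad(m<n\text{ in }Z).$$
This shows first that $\delta_k$ converges along $Z$, and then that $\hat x_k$ is Cauchy along $Z$. By Lemma 2.2(c), its limit is almost surely a fixed point $\overline x$ of the set $\Omega$, independent of the realization.

Let $h$ be a weak subsequential limit of $\{x_k\}_{k\in Z}$. Since $R_k\to0$ along $Z$, Lemma 2.1(b) and (c) give $h\in\Omega$. Thus $\langle x_k-\hat x_k,\hat x_k-h\rangle\ge0$, and passing to the limit gives $h=\overline x$. This proves the first assertion of (B).

It follows that, for all $z\in H_1$ and $\varepsilon>0$, the set
$$B=\{k:\ |\langle z,x_k-\overline x\rangle|+\|\hat x_k-\overline x\|>\varepsilon\}$$
is thin. Together with (2.4), this proves (B1).

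Under the hypothesis of (B2), each such set satisfies $\mu_n(B)\to0$. By boundedness, $v_n\rightharpoonup\overline x$ and $\sum_k\mu_{n,k}\|\hat x_k-\overline x\|\to0$. Take $p=P_\Omega v_n$. From $\langle x_k-\hat x_k,p-\hat x_k\rangle\le0$, we obtain
$$\langle x_k-\overline x,\ p-\overline x\rangle\le\langle x_k-\hat x_k,\ \hat x_k-\overline x\rangle+\langle\hat x_k-\overline x,\ p-\overline x\rangle\le3\rho\|\hat x_k-\overline x\| .$$
Since $P_\Omega$ is firmly nonexpansive,
$$\|P_\Omega v_n-\overline x\|^2\le\langle v_n-\overline x,\ P_\Omega v_n-\overline x\rangle\le3\rho\sum_{k<n}\mu_{n,k}\|\hat x_k-\overline x\|\to0 .$$
This proves (B2). □

The proof used only Lemma 2.1 and the fact that $\Omega$ is nonempty, closed, and convex. Theorem 3.1 therefore holds for any sequence of self-mappings of $C$ with these properties.

**Theorem 3.2.** *Let $M$ be a mean matrix, and define $\{x_n\}$ and $\{v_n\}$ by* (1.2).

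(a) *The sequence $\{x_n\}$ converges weakly to a point of $\Omega$ for all admissible data if and only if* (M1) *and* (M2) *hold and either $\nu\ne0$ or $\liminf_m\pi_m>0$.*

(b) *The sequence $\{v_n\}$ converges weakly to a point of $\Omega$ for all admissible data if and only if* (M1) *and* (M2) *hold and either $\nu\ne0$ or $\mu_n(B)\to0$ for every thin set $B$.*

(c) *The sequence $\{x_n\}$ converges strongly to a point of $\Omega$ for all admissible data if and only if* (M1) *and* (M2) *hold and $\nu\ne0$. The same criterion holds for $\{v_n\}$.*

The proof needs two lemmas. The first realizes suitable sequences as orbits of (1.2).

**Lemma 3.1.** *Let $\Gamma$ be a nonempty closed convex subset of a Hilbert space $H$. Let $\{y_n\}_{n\ge0}$ and $\{z_n\}_{n\ge1}$ be sequences in $H$, and put $\bar y_n=(My)_n$. Suppose that:*

(i) *$y_n=\frac34\bar y_n+\frac14z_n$ for $n\ge1$;*

(ii) *$\|z_n-p\|\le\|\bar y_n-p\|$ for $n\ge1$ and $p\in\Gamma$;*

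(iii) *every weak subsequential limit of $\{z_n\}$ belongs to $\Gamma$.*

*Then there are admissible data with $H_1=\mathbb R\times H$ and $\Omega=\{0\}\times\Gamma$ for which the $H$-components of $x_n$ and $v_n$ are $y_n$ and $\bar y_n$.*

*Proof.* Take $H_1=H_2=C=\mathbb R\times H$, $A=S_1=S_2=I$, and all four weights equal to $\frac14$. Let $T(s,y)=(0,y)$. This mapping is demiclosed and $(-1)$-demimetric, and
$$\big(I-\lambda A^*(I-T)A\big)(s,y)=((1-\lambda)s,\ y).$$
Define $\xi_0=1$ and $\xi_n=\frac34(M\xi)_n>0$. Choose $\lambda_n\in[\frac14,\frac12]$ successively so that the positive numbers $s_n=(1-\lambda_n)(M\xi)_n$ are distinct. Put
$$U(s_n,\bar y_n)=(0,z_n)\quad(n\in\mathbb N),\qquad U(s,y)=(0,P_\Gamma y)\quad\text{at all other points}.$$
Then $F(U)=\{0\}\times\Gamma$, and $U$ is quasi-nonexpansive by (ii).

To check demiclosedness, let $(t_j,h_j)\rightharpoonup(t,h)$ and $(t_j,h_j)-U(t_j,h_j)\to0$. Then $t_j\to0$ and $U(t_j,h_j)\rightharpoonup(0,h)$. If infinitely many $U(t_j,h_j)$ lie in $\{0\}\times\Gamma$, then $h\in\Gamma$. Otherwise $(t_j,h_j)=(s_{n_j},\bar y_{n_j})$ for large $j$. In that case $n_j\to\infty$, because $s_{n_j}\to0$ and each $s_n$ is positive. So $h\in\Gamma$ by (iii).

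With $x_0=(1,y_0)$, induction gives $x_n=(\xi_n,y_n)$. □

**Lemma 3.2.** *Assume* (M2) *and $\nu=0$, and let $B\subset\mathbb N$. Take $H=\mathbb R\times L^2(\mathbb R)$ and $\Gamma=[0,\infty)\times\{0\}$. There are sequences $y_n=(t_n,f_n)$ and $z_n$ satisfying* (i)–(iii) *of Lemma 3.1 such that, with $\bar y_n=(\bar t_n,\bar f_n)$:*

(a) *$t_0=0$, $0\le\bar t_n\le t_n$ for $n\ge1$, and $t_n\ge\frac1{10}$ for $n\in B$;*

(b) *$\liminf_nt_n\le\mathbb P(Z\cap B\ne\emptyset)$;*

(c) *if $B=\emptyset$, then neither $\{y_n\}$ nor $\{\bar y_n\}$ converges strongly.*

*Proof.* We first construct unit vectors $g_n\in L^2(\mathbb R)$ such that $g_n\rightharpoonup0$ and, for all $n$,
$$\sum_{k\ge1}G(n,k)\Delta_k\le\frac1{12},\qquad\text{where }\ \Delta_k=\sum_{j<k}\mu_{k,j}\|g_j-g_k\|^2.\tag{3.5}$$

The set $Z$ is almost surely infinite. Given $N$ and $\varepsilon>0$, there is therefore $N'>N$ with $\mathbb P(Z\cap(N,N']=\emptyset)<\varepsilon$. The same inequality holds for $Z_n$ when $n$ is large, and it persists if $N'$ is increased. So we can choose $0=N_0<N_1<\cdots$ such that the blocks $I_i=(N_{i-1},N_i]$ satisfy
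$$\mathbb P(Z_n\cap I_i=\emptyset)\le\frac{2^{-i}}{100}\qquad(i\ge1,\ n>N_i).$$
Put $I_0=\{0\}$.

The unit vectors $\gamma_\theta(s)=(4/\pi)^{1/4}\exp(-2(s-\theta)^2)$ tend weakly to $0$ as $\theta\to\infty$. They satisfy $\langle\gamma_\theta,\gamma_{\theta'}\rangle=\exp(-(\theta-\theta')^2)$, so $\|\gamma_\theta-\gamma_{\theta'}\|^2\le2(\theta-\theta')^2$. Let $\theta_i=\sum_{l=1}^i1/(10l)$, and set $g_n=\gamma_{\theta_i}$ for $n\in I_i$.

The sum in (3.5) is the expectation of $\sum_{k\in Z_n,\,k\ge1}\|g_k-g_{k^-}\|^2$. Jumps within a block contribute nothing. For each $i$, at most one jump goes from $I_i$ to $I_{i-1}$. Every other jump contributes at most $4$ and skips a whole block, and different jumps skip different blocks. The expectation is thus at most
$$\sum_{i\ge1}\frac{2}{100\,i^2}+4\sum_{i\ge1}\frac{2^{-i}}{100}<\frac1{12}.$$
This proves (3.5).

Now put $y_0=(0,g_0)$. Given $y_0,\dots,y_{n-1}$, let $\beta_n=\langle\bar f_n,g_n\rangle$ and
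$$z_n=\begin{cases}(\beta_n,\ 0)&\text{if }n\in B\text{ and }\beta_n\ge2\bar t_n,\\ (\bar t_n,\ \beta_ng_n)&\text{otherwise.}\end{cases}\tag{3.6}$$
Define $y_n$ by (i). By induction, $t_n\ge\bar t_n\ge0$.

Condition (ii) is clear in the second case of (3.6). In the first case, it follows from $|\beta_n|\le\|\bar f_n\|$ and
$$(\beta_n-r)^2\le(\bar t_n-r)^2+\beta_n^2\qquad(r\ge0),$$
which holds because $\beta_n\ge\bar t_n$. Taking $p=0$ in (ii) gives $\|y_n\|\le1$ by induction. Since $g_n\rightharpoonup0$, condition (iii) also holds.

Put
$$\alpha_n=\langle f_n,g_n\rangle,\qquad f_n'=f_n-\alpha_ng_n,\qquad\omega_n=\|f_n'\|^2,\qquad\ell_n=t_n+\tfrac12\alpha_n.$$
Let $Q_n$ be the orthogonal projection onto $g_n^\perp$. In both cases of (3.6), $f_n'=\frac34Q_n\bar f_n$. Also, $\|Q_nf_j\|\le\|f_j'\|+\|g_j-g_n\|$. Using convexity and $(s+t)^2\le\frac43s^2+4t^2$, we get
$$\omega_n\le\tfrac34(M\omega)_n+\tfrac94\Delta_n.\tag{3.7}$$
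Next,
$$\alpha_j-\langle f_j,g_n\rangle=\tfrac12\alpha_j\|g_j-g_n\|^2+\langle f_j',\ g_j-g_n\rangle\le\|g_j-g_n\|^2+\tfrac12\omega_j.$$
Hence $\beta_n\ge(M\alpha)_n-\Delta_n-\frac12(M\omega)_n$. In both cases of (3.6), $\ell_n\ge\bar t_n+\frac12\beta_n$. Therefore
$$\ell_n\ge(M\ell)_n-\tfrac12\Delta_n-\tfrac14(M\omega)_n.$$
Subtracting (3.7) gives
$$\ell_n-\omega_n\ge(M(\ell-\omega))_n-3\Delta_n.$$
Since $\ell_0-\omega_0=\frac12$, (2.2) and (3.5) imply
$$\ell_n\ge\tfrac14\qquad\text{for all }n.\tag{3.8}$$

(a) Let $n\in B$. In the first case of (3.6), $\alpha_n=\frac34\beta_n\le3t_n$. In the second case, $\alpha_n=\beta_n<2t_n$. Thus $\ell_n\le\frac52t_n$, and (3.8) gives $t_n\ge\frac1{10}$.

(b) We have $t_0=0$, $t_n\le1$, and $t_n=(Mt)_n$ for $n\in\mathbb N\setminus B$. By induction, $t_n\le\mathbb P(Z_n\cap B\ne\emptyset)$. Lemma 2.2(a) then gives $\mathbb Et_{J_N}\le\mathbb P(Z\cap B\ne\emptyset)$. Since $J_N\to\infty$ almost surely, Fatou's lemma proves (b).

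(c) If $B=\emptyset$, then $t_n=0$, and (3.8) gives $\langle f_n,g_n\rangle=\langle\bar f_n,g_n\rangle\ge\frac12$. Since $g_n\rightharpoonup0$, neither sequence converges strongly. □

*Proof of Theorem 3.2.* Sufficiency in all three parts follows from Theorem 3.1. For necessity, suppose that $\{x_n\}$, or $\{v_n\}$, converges weakly to a point of $\Omega$ for all admissible data. We apply Lemma 3.1 to several choices of sequences.

To prove (M1), take $H=\mathbb R$, $\Gamma=\{0\}$, $y_0=1$, and $z_n=0$. All $y_k$ are positive, and $\frac43y_n=\bar y_n\ge\mu_{n,k}y_k$. Since $\bar y_n\to0$, (M1) follows.

To prove (M2), note that $G(n,0)=1$, and fix $m\ge1$. Take $H=\mathbb R^2$, $\Gamma=[0,\infty)\times\{0\}$, and $y_0=(0,1)$. Write $y_n=(t_n,f_n)$ and $\bar y_n=(\bar t_n,\bar f_n)$. Put $z_n=(\bar t_n,0)$ for $n\ne m$ and $z_m=(\bar f_m,0)$, and define $y_n$ by (i). Here $\bar t_m=0$ and $\bar f_m>0$, so (ii) holds. All $z_n$ lie in $\Gamma$, so (iii) holds. For $n>m$,
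$$t_n=\bar t_n=\tfrac14\bar f_m\,G(n,m).$$
Hence $G(n,m)$ converges.

It remains to consider the case $\nu=0$. Lemma 3.2(c) shows that strong convergence then fails for some data, for both sequences. This proves (c).

Let $B$ be thin. By deleting finitely many of its elements, we can ensure that $0\notin B$ and make $\mathbb P(Z\cap B\ne\emptyset)$ as small as we wish. By (M1), the deletion does not change $\limsup_n\mu_n(B)$.

If $\liminf_m\pi_m=0$, then (2.4) provides an infinite thin set $B$, and we may assume that $\mathbb P(Z\cap B\ne\emptyset)<\frac1{10}$. Lemma 3.2 gives
$$\liminf_nt_n<\tfrac1{10}\le\limsup_nt_n.$$
So $\{x_n\}$ does not converge weakly. This proves (a).

If some thin set $B$ has $\delta=\limsup_n\mu_n(B)>0$, we may assume that $\mathbb P(Z\cap B\ne\emptyset)<\delta/10$. Lemma 3.2 gives $\mu_n(B)/10\le\bar t_n\le t_n$, and hence
$$\liminf_n\bar t_n<\delta/10\le\limsup_n\bar t_n.$$
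So $\{v_n\}$ does not converge weakly. This proves (b). □

## 4. Applications

We now evaluate the criteria for concrete matrices and record the problems to which they apply.

### 4.1. Moving averages

Let $p_j\ge0$ for $j\in\mathbb N$, with $\sum_jp_j=1$. Define the mean lag and the period by
$$\overline p=\sum_jjp_j\in[1,\infty],\qquad d=\gcd\{j:p_j>0\}.$$
Put $r_0=1$ and $r_n=\sum_{j=1}^np_jr_{n-j}$. Then $r_n=0$ unless $d$ divides $n$. The renewal theorem [12] states that $r_{dn}\to d/\overline p$, where $d/\infty=0$.

**Theorem 4.1.** *For admissible data, put $x_k=x_0$ for $k<0$ and*
$$x_n=W_n\Big(\sum_{j\ge1}p_jx_{n-j}\Big)\qquad(n\in\mathbb N).$$

(a) *If $\overline p=\infty$, then $x_n\to P_\Omega x_0$ strongly.*

(b) *If $\overline p<\infty$ and $d=1$, then $x_n\rightharpoonup\overline x=\lim_kP_\Omega x_k$. For some admissible data, the convergence is not strong.*

(c) *If $\overline p<\infty$ and $d>1$, then for some admissible data $\{x_n\}$ does not converge weakly to a point of $\Omega$.*

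*Proof.* Here $\mu_{n,k}=p_{n-k}$ for $1\le k<n$, and $\mu_{n,0}=\sum_{j\ge n}p_j$. Thus (M1) holds, and $G(n,m)=r_{n-m}$ for $1\le m\le n$.

In case (a), $\pi_0=1$ and $\pi_m=0$ for $m\ge1$, so $\nu_0=1$. In case (b), $\pi_m=1/\overline p$ for $m\ge1$. The set $Z$ is then infinite with positive probability, so $\nu=0$. In case (c), condition (M2) fails. The assertions follow from Theorems 3.1 and 3.2. □

Thus every aperiodic moving average gives at least weak convergence, with no moment condition.

### 4.2. Weighted arithmetic means and Halpern type means

The next result shows that the criteria in Theorem 3.2(a) and (b) differ.

**Theorem 4.2.** *Let $\sigma_n\in[0,1]$ with $\sum_n\sigma_n=\infty$. For admissible data, put $v_1=x_0$ and*
$$v_{n+1}=(1-\sigma_n)v_n+\sigma_nW_nv_n\qquad(n\in\mathbb N).$$
*Then $v_n\rightharpoonup\overline x=\lim_kP_\Omega v_k$. The sequence $\{W_nv_n\}$ converges weakly to a point of $\Omega$ for all admissible data if and only if $\liminf_n\sigma_n>0$.*

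*Proof.* With $\sigma_0=1$, this is (1.2) for
$$\mu_{n,k}=\sigma_k\prod_{k<l<n}(1-\sigma_l),$$
and (M1) holds. Mark the states $k$ independently with probabilities $\sigma_k$. The chain can be realized by always jumping to the next marked state below. Hence (M2) holds, $Z$ is the set of marked states, and $\pi_k=\sigma_k$.

By the Borel–Cantelli lemmas, $Z$ is almost surely infinite, and $B$ is thin exactly when $\sum_{k\in B}\sigma_k<\infty$. Since $\mu_{n,k}\le\sigma_k$, dominated convergence gives $\mu_n(B)\to0$ for every thin $B$. Now apply Theorem 3.1(B2) and Theorem 3.2(a). □

The choice $\sigma_n=1/(n+1)$ gives the arithmetic means considered by Mann.

For Halpern type means $v_n=\alpha_nx_0+(1-\alpha_n)x_{n-1}$ with $\alpha_n\in[0,1]$, we have $G(n,m)=\prod_{m<l\le n}(1-\alpha_l)$ for $1\le m\le n$. If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then (M1) and (M2) hold with $\nu_0=1$. Theorem 3.1(A) recovers the known strong convergence to $P_\Omega x_0$.

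### 4.3. Concentrating matrices

Following [10], a mean matrix satisfying (M1) is *concentrating* if the following holds: every nonnegative sequence $h$ with $h_n\le(Mh)_n+\varepsilon_n$, where $\varepsilon_n\ge0$ and $\sum_n\varepsilon_n<\infty$, converges.

**Proposition 4.1.** *A mean matrix satisfying* (M1) *is concentrating if and only if it satisfies* (M2) *and $\liminf_m\pi_m>0$.*

*Proof.* Assume (M2) and $\liminf_m\pi_m>0$. For $h$ and $\varepsilon$ as above, put $f_k=(Mh)_k+\varepsilon_k-h_k\ge0$. By (2.2),
$$0\le h_n=h_0+\sum_{k\ge1}G(n,k)(\varepsilon_k-f_k).$$
Fatou's lemma gives $\sum_k\pi_kf_k<\infty$, so $\sum_kf_k<\infty$. By dominated convergence, $\{h_n\}$ converges.

Conversely, let $M$ be concentrating. Taking $h_n=G(n,m)$ gives (M2). Suppose that $\liminf_m\pi_m=0$. Choose $1\le m_1<n_1<m_2<n_2<\cdots$ successively so that
$$\pi_{m_i}<2^{-i-1},\qquad\sum_{l\le i}G(n_i,m_l)<\tfrac12.$$
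Let $h_n$ be the probability that $Z_n$ contains none of the $m_i$. Then $h_n\le(Mh)_n$, while $h_{m_i}=0$ and $h_{n_i}>\frac12$. This is a contradiction. □

In particular, the matrices in Theorem 3.1(A) and Theorem 4.1(a) are never concentrating. Neither are those in Theorem 4.2 with $\liminf_n\sigma_n=0$.

### 4.4. Split feasibility, split common null point, and equilibrium problems

A firmly nonexpansive mapping with a fixed point is quasi-nonexpansive, demiclosed, and $(-1)$-demimetric. The substitutions used in [16, Section 4] are therefore available. Let $S_1,S_2$ be as in (D2), put $F_0=F(S_1)\cap F(S_2)$, and take $\eta=-1$ in (D3).

- **Split feasibility.** For nonempty closed convex sets $D\subset C$ and $Q\subset H_2$, take $U=P_D$ and $T=P_Q$. Then $\Omega=F_0\cap D\cap A^{-1}Q$.
- **Split common null points.** Let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$, with the domain of $B_1$ contained in $C$. Take their resolvents as $U$ and $T$. Then $\Omega=F_0\cap B_1^{-1}0\cap A^{-1}(B_2^{-1}0)$.
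- **Equilibrium problems.** Let $f:C\times C\to\mathbb R$ be monotone, vanish on the diagonal, be upper hemicontinuous in its first variable, and be convex and lower semicontinuous in its second. Its resolvent is firmly nonexpansive, and its fixed point set is the set $EP(f)$ of equilibria [9]. Take this resolvent as $U$, with $H_2=H_1$ and $A=T=I$. Then $\Omega=F_0\cap EP(f)$.

In each case, Theorem 3.1 applies whenever $\Omega\ne\emptyset$. In particular, the moving average method of Theorem 4.1 with $\overline p=\infty$ converges strongly to the solution nearest to $x_0$.
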